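# Stochastic Search in a Forest: A Complexity Dichotomy for Nondecreasing Utility Functions

Claude

*Autonomous unpublished manuscript*

Denardo, Rothblum, and Van der Heyden showed that index policies solve their problem of stochastic search in an out-forest when utility is linear or exponential. We consider every other nondecreasing utility function under which some profit is strictly better than none. For each such function, it is NP-hard to compute the optimal expected utility to within an additive constant that depends on the function. This holds with independent edges and bounded costs and rewards. If the function can be evaluated in polynomial time, inverse-polynomial accuracy is PSPACE-hard. In contrast, for linear and exponential utility, polynomially many arithmetic operations suffice even in the more general model of Sethuraman and Tsitsiklis.

*Key words:* stochastic search; expected utility; index policy; hardness of approximation; project management

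*MSC2020 subject classification:* Primary: 90B40, 68Q17; secondary: 90C40, 91B16

## 1. Introduction.

Denardo, Rothblum, and Van der Heyden [6] modeled a research and development project as a search in an out-forest. Each edge is an activity that costs money and may fail, and the project pays off once every edge on a path to a leaf has succeeded. They proved that an index policy is optimal when utility is linear or exponential, and they computed it in quadratic time. Sethuraman and Tsitsiklis [15] found a short proof for a more general model, in which an attempt releases a random set of successors. Their algorithm can take exponential time, and they suspected that this could not be avoided.

Both papers leave open what can be done for a decision maker whose attitude to risk depends on wealth, or who has a budget. One does not expect an index rule in that case; see Rothkopf and Smith [14] for the analogous fact in sequencing. One might well expect an approximation scheme, because the branches of the forest are independent and interact only through the amount spent. Such schemes exist for many adaptive problems without precedence constraints, at least when the budget or target is slightly relaxed (Bhalgat et al. [2], Li and Yuan [9], Fu et al. [7]).

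We show that forests behave differently. Let $u$ be nondecreasing, with $u(x)>u(0)$ for some $x$. If $u$ is neither linear nor exponential, then approximating the optimal expected utility within a constant $\varepsilon(u)>0$ is NP-hard. If $u$ is also efficiently computable, then inverse-polynomial accuracy is PSPACE-hard. The construction further shows that, unless P = NP, the probability of success within a budget has no approximation scheme, even when the budget is relaxed. For linear and exponential $u$, we show that the exponential growth in [15] can be avoided. That half of the dichotomy is elementary.

The difficulty in proving hardness is that, at constant accuracy, wealth carries only a constant amount of information from one branch to another. We first use the variation of risk attitude with wealth to pay a small bonus when two branches end in matching tokens from a fixed alphabet. We then make two branches compare long identifiers by taking turns hashing them: chance picks a hash value in one branch, and the decision maker copies it in the other. In this way the forest can reward an arbitrary list of pairs of edges. The alternating hashing is in the spirit of the authentication protocol of Gemmell and Naor [8]. The bonus uses the quadratic scoring rule (Brier [4]) and the characterization of constant risk aversion (Pratt [12]).

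Index theorems for related risk-neutral models are due to Weiss [18], Presman and Sonin [13], Boodaghians et al. [3], and Zhang [19]. The closest hardness result that we know is in [3]. It concerns linear utility, and it requires either a general acyclic graph in place of the forest or an additional matroid constraint.

We define the model in §2 and prove hardness in §3. Linear and exponential utility are treated in §4, and further consequences are drawn in §5.

## 2. The model.

We are given an out-forest with $m$ edges. An edge is a *stem* if it has no predecessor and a *leaf* if it has no successor. We say that an edge is *followed* by its immediate successors. Each edge $e$ has a cost $c_e\ge0$ and a success probability $p_e\in(0,1]$, and each leaf has a reward $r_e\ge0$. All data are rational. An edge is *free* if $c_e=0$ and *sure* if $p_e=1$.

Initially the stems are available. At each step, the decision maker either stops or pays for and attempts an available edge. An edge can be attempted only once, and outcomes are independent. Success at a nonleaf edge makes its immediate successors available. Success at a leaf pays its reward and ends the search. We regard all outcomes as drawn in advance and revealed by the attempts.

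Let $W$ be the reward received minus the total cost. For a fixed utility function $u:\mathbb R\to\mathbb R$, let OPT be the maximum of $\mathbb E\,u(W)$ over all randomized, history-dependent policies. We call $u$ *linear* if $u(x)=a+bx$ and *exponential* if $u(x)=a+be^{\lambda x}$.

**Assumption A.** *The function $u$ is nondecreasing, is neither linear nor exponential, and satisfies $u(x)>u(0)$ for some $x$.*

Without the last condition, stopping at once is always optimal. Continuity is not assumed. We call $u$ *efficiently computable* if, for rational $x$, the value $u(x)$ can be computed within $1/k$ in time polynomial in $k$ and the length of $x$.

### 2.1. Relation to earlier models.

The model above is the basic model of [6], except that we allow zero costs. We remove this difference in §5.

In the *general model* of [15], each edge has an explicit list of possible outcomes. An outcome has a probability and a reward of either sign, and it either terminates the search or releases a specified subset of the immediate successors. Different edges are independent, and stopping is represented by an extra stem that terminates surely. A *priority policy* always attempts the first available edge in a fixed order. We prove hardness in the basic model and give the algorithm for the general one.

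## 3. Main result.

The proof has three parts. We first introduce a hard selection game. We then encode the game in a forest where the aim is to obtain two matching tokens. Finally, we use $u$ to pay for a match.

### 3.1. A selection game.

A *selection game* has a set of items, a multiset of undirected *links*, and a multiset of directed *arcs*. Links and arcs join distinct items. Item $a$ lies on $d_a\ge1$ links, has an integer weight $0\le w_a\le d_a$, and hides an independent fair bit $\xi_a$. A player selects items one at a time, sees the bit of each selected item, and stops at will. The payoff of the selected set $S$ is

$$\sum_{a\in S}w_a-\#\{\text{links inside }S\}+\#\{\text{arcs }(a,b)\text{ inside }S\text{ with }\xi_a=1\}.\tag{1}$$

Let val be the optimal expected payoff, and let $N$ be the total number of links and arcs.

**Lemma 3.1.** *Given a selection game and a number $k$:*

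(a) *for some absolute constant $\eta>0$, it is NP-hard to distinguish $\mathrm{val}\ge k$ from $\mathrm{val}\le k-\eta N$;*

(b) *it is PSPACE-hard to distinguish $\mathrm{val}\ge k$ from $\mathrm{val}\le k-1/4$.*

**Proof.** (a) With unit weights and no arcs, val is the independence number of the graph of links. For graphs of suitably bounded degree, distinguishing independence number at least $k$ from at most $k-\eta N$ is NP-hard [1, 11].

(b) Every language in PSPACE has a public-coin interactive proof with perfect completeness (Shamir [16]). Applying the Cook–Levin reduction to the verifier's final test gives the following gap version of stochastic satisfiability [10]. A 3CNF formula $\varphi$ with $\ell$ clauses has variables $x_1,\rho_1,\dots,x_n,\rho_n$. They are set in this order, the $x_i$ by a player and the $\rho_i$ by fair coins. It is PSPACE-hard to decide whether the player can satisfy $\varphi$ with probability $1$ or only with probability at most $1/2$.

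Put $H=3\ell+1$ and build the following game.

- For $i=1,\dots,n+1$, *slot* $i$ consists of four items $(i,\kappa,x)$ with $\kappa,x\in\{0,1\}$. This item has weight $H-\kappa$ and *declares* $\rho_{i-1}=\kappa$ and $x_i=x$. Declarations of nonexistent variables are ignored.
- Any two items of one slot are joined by $H+12$ links.
- Two arcs lead from each item of slot $i$ to each item of slot $i+1$ that has $\kappa=1$.
- Each occurrence of a literal is an item of weight $1$. It is linked to the other literals of its clause and to the slot items that declare it false.

Put $k=(n+1)H+n/2+\ell$, and consider any strategy. Adding an item with $\kappa=0$ to an empty slot cannot lower (1), so we may assume that every slot is eventually used. Call the first item selected in a slot *official*. Let $\kappa_i$ and $\xi_i$ be the second coordinate and the hidden bit of the official item of slot $i$.

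Each item meets at most 12 arcs, so deleting an unofficial slot item from the final set cannot lower (1). After these deletions, the literal items of a clause contribute at most $1$, net of their links. They contribute at most $0$ if the official declarations falsify the clause. Because $\kappa(2\xi-1)=\xi-\mathbf 1\{\kappa\ne\xi\}$, the payoff is at most

$$(n+1)H+\sum_{i=1}^n\big(\xi_i-\mathbf 1\{\kappa_{i+1}\ne\xi_i\}\big)+\#\{\text{clauses satisfied by the official declarations}\}.$$

Each $\xi_i$ has mean $1/2$. Call a run *perfect* if $\kappa_{i+1}=\xi_i$ for all $i\le n$ and all clauses are satisfied. The expected payoff is then at most $k-\Pr(\text{not perfect})$.

If $\varphi$ can be satisfied surely, the player attains $k$. He fills the slots in order, takes $\kappa_1=0$, copies each bit into the next slot, and finally selects one true literal per clause.

Otherwise, let $\pi$ be the probability that some slot $i+1$ is used while slot $i$ is empty. At the first such moment, $\kappa_{i+1}$ is fixed and $\xi_i$ is still a fair bit. Perfect runs of this kind therefore have probability at most $\pi/2$. Runs that fill the slots in order follow a randomized strategy for $\varphi$, so the perfect ones among them have probability at most $\min\{1/2,1-\pi\}$. The two bounds sum to at most $3/4$. □

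### 3.2. Matching tokens.

A *token forest* is a forest as in §2 whose leaves are replaced by markers, called *tokens*, of kinds $A_1,\dots,A_T,B_1,\dots,B_T$. A policy *holds* a token once that token is available. From now on, $\delta$ is a sufficiently small reciprocal of a power of two.

**Lemma 3.2.** *Given a selection game, put $\nu=\delta\,\mathrm{val}/N$. In time polynomial in $N$ and $1/\delta$, one can build a token forest with $T=\delta^{-30}$ and depth $O(\log\log(N/\delta))$ that has the following properties.*

(a) *Some policy always spends at most $3\delta$ and satisfies*

$$\Pr(\text{for some }i,\text{ it ends holding }A_i\text{ and }B_i)-\mathbb E[\text{cost}]\ge\nu-O(\delta^2).$$

(b) *Suppose that a policy always spends at most $\delta^{-2}$. Let $\tau$ be a stopping time, and let $z$ be the smaller of $2\delta$ and the amount spent by time $\tau$. Then*

$$\Pr(\text{for some }i,\text{ it holds }B_i\text{ at time }\tau\text{ and }A_i\text{ at the end})-\mathbb Ez\le\nu+O(\delta^2).$$

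**Proof.** *Step 1: Trials.* Put $p=\delta/N$ and $Q=N/\delta$, so that $p^2QN=\delta$ and $p^2Q\,\mathrm{val}=\nu$. For each of $Q$ disjoint copies of the game, create the following edges.

- Item $a$ becomes a sure stem of cost $p^2(d_a-w_a)$. Attempting it *buys* $a$. If some arc leaves $a$, this stem is followed by a free *coin edge* with success probability $1/2$, whose outcome represents $\xi_a$.
- Link $\{a,b\}$ becomes two free edges with success probability $p$, one following $a$ and one following $b$.
- Arc $(a,b)$ becomes a free, sure edge following the coin edge of $a$, together with an edge of cost $p^2$ and success probability $2p^2$ following $b$.

The two edges made for a link or an arc are the *ends* of a *trial*. A trial is *completed* when both ends have been attempted successfully. There are $QN$ trials, and the edges of this step cost at most $2\delta$ in total.

Let $z'$ be the amount that a policy spends on these edges by a stopping time $\tau$. We claim that

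$$\Pr(\text{some trial is completed by time }\tau)-\mathbb Ez'\le\nu.\tag{2}$$

Let $S$ be the set of items bought by time $\tau$. When the first endpoint of a link $\{a,b\}$ is bought, neither end of its trial has been observed. The trial is therefore completed with probability at most $p^2\Pr(a\in S\text{ or }b\in S)$.

For an arc $(a,b)$, let $\mathcal A$ be the event that its costly end is attempted by time $\tau$. The probability of completion, less the expected cost of that end, is at most $p^2\mathbb E[\mathbf 1_{\mathcal A}(2\xi_a-1)]$. Attempts made before $a$ is bought contribute zero, since $\xi_a$ is then a fair bit. The other attempts contribute at most $p^2\Pr(a,b\in S,\ \xi_a=1)$.

The number of links meeting $S$ equals $\sum_{a\in S}d_a$ minus the number of links inside $S$. Hence the left side of (2) is at most $p^2$ times the expected sum of the payoffs (1) over all copies. Within one copy, the purchases form a strategy for the selection game, with all other outcomes serving as independent randomization. This proves (2), whatever edges are later attached below the trials.

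For the converse, first play optimally in every copy. For each link meeting the selected set, attempt an end at a selected item. If it succeeds, buy the other item if necessary and attempt the other end. Also attempt both ends of each arc counted in (1).

Given the selected sets and their bits, these trials are completed independently. Their completion probabilities have a sum $\mu\le2\delta$, so at least one is completed with probability at least $\mu-\mu^2/2\ge\mu-2\delta^2$. The extra purchases have expected cost at most $QN\cdot p\cdot p^2N=\delta^2$. Subtracting the other costs from $\mu$ leaves exactly $p^2$ times the total payoff. Thus this policy satisfies

$$\Pr(\text{some trial is completed})-\mathbb E[\text{cost}]\ge\nu-3\delta^2.\tag{3}$$

*Step 2: Labels.* Put $q_0=\delta^{-10}$ and $q_{k+1}=q_k^2$. Let $\mathbb F_k$ be the field with $q_k$ elements, written as bit strings, and let $\Sigma_k=\mathbb F_k^3$. Identify $\Sigma_0$ with $\{1,\dots,T\}$.

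A label $x\in\Sigma_{k+1}$ splits into six elements of $\mathbb F_k$. Use them as the coefficients of a polynomial $P_x$ of degree at most five. Let $\operatorname{tag}(x)\in\mathbb F_k$ be the first half of the middle coordinate of $x$, and define

$$M(x)=\{(\operatorname{tag}(x),t,P_x(t)):t\in\mathbb F_k\}\subseteq\Sigma_k.$$

These sets have two properties.

(i) Distinct $x,x'\in\Sigma_{k+1}$ satisfy $|M(x)\cap M(x')|\le5$, and the intersection is empty if their tags differ.

(ii) For $x\in\Sigma_{k+2}$ and $y\in\Sigma_k$, at most $q_k$ elements $y'\in M(x)$ satisfy $y\in M(y')$.

Property (i) holds because distinct polynomials of degree at most five agree in at most five points. For (ii), an element $y'\in M(x)$ is determined by its middle coordinate, and $y\in M(y')$ fixes the first half of that coordinate.

*Step 3: Blocks.* A *$0$-block* with label $y\in\Sigma_0$ is a token $A_y$. For $k\ge1$, a *$k$-block* with label $x\in\Sigma_k$ begins with a sure entry edge of cost $\delta2^{-k}$. The entry edge is followed by one free edge for each $y\in M(x)$, with success probability

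$$\pi_k=\frac{2^k}{\delta q_{k-1}}\le1.$$

The labels $y$ whose edges succeed are the *outcomes* of the block, and their expected number is $2^k/\delta$. If $k=1$, edge $y$ is followed by a token $B_y$. If $k\ge2$, it is followed by a fresh $(k-2)$-block for each label in $M(y)$.

Let $L\ge2$ be least with $q_{L-1}\ge QN$. Give the trials labels in $\Sigma_L$ with distinct tags. For a trial with label $x$, attach an $L$-block with label $x$ below one end. Below the other end, attach an $(L-1)$-block for each label in $M(x)$.

Each trial receives $O(Lq_0q_1\cdots q_{L-1})=O(Lq_{L-1}^2)$ edges, and $q_{L-1}\le\max\{q_1,(QN)^2\}$. This gives the stated size and depth. The fields that are needed can be found by exhaustive search.

*Step 4: Proof of (a).* Use the policy in (3). If it completes a trial, choose one such trial, enter its $L$-block, and find an outcome $y_{L-1}$. Below the other end, enter the block with label $y_{L-1}$ and find an outcome $y_{L-2}\in M(y_{L-1})$. A block with label $y_{L-2}$ is available on the first side, below edge $y_{L-1}$. Continue to alternate between the sides.

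Unless some block has no outcome, this ends with both $A_{y_0}$ and $B_{y_0}$. It costs at most $\delta$ and fails with probability at most $\sum_{k\ge1}e^{-2^k/\delta}\le\delta$. It is carried out with probability at most $2\delta$, so (a) follows from (3).

*Step 5: Proof of (b).* For the analysis, reveal all outcomes of a block when it is entered. Let $C$ be an entered $k$-block and $C'$ an entered $(k+1)$-block, where $1\le k<L$. An outcome $y$ of $C$ *agrees* with an outcome $y'$ of $C'$ if $y\in M(y')$. The agreement is *regular* if $C'$ was entered before $C$ and $C$ has label $y'$. Otherwise it is *accidental*.

Charge each accidental agreement to the block entered later. By (i), entering a $k$-block creates in expectation at most $5\pi_k$ accidents per existing outcome of a $(k+1)$-block. By (ii), entering a $(k+1)$-block creates in expectation at most $q_{k-1}\pi_{k+1}=2\pi_k$ accidents per existing outcome of a $k$-block.

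The spending limit allows at most $2^k\delta^{-3}$ entered $k$-blocks. The expected total number of their outcomes is thus at most $4^k\delta^{-4}$. The expected number of accidents is therefore at most

$$\sum_{k\ge1}\pi_k\delta^{-7}\big(5\cdot2^k4^{k+1}+2\cdot2^{k+1}4^k\big)=24\,\delta^{-8}\sum_{k\ge1}\frac{16^k}{q_{k-1}}=O(\delta^2).$$

Suppose that there is no accident, and that the policy holds $B_i$ at time $\tau$ and $A_i$ at the end. These tokens come from a $1$-block $C_1$ and a $2$-block $C_2$ with agreeing outcomes. By regularity, $C_2$ was entered before $C_1$, and the label of $C_1$ is an outcome of $C_2$.

Now suppose that the label of $C_k$ is an outcome of $C_{k+1}$, where $k\le L-2$. The block $C_k$ hangs below an outcome $y'$ of an entered $(k+2)$-block $C_{k+2}$, so its label lies in $M(y')$. This is an agreement between $C_{k+1}$ and $C_{k+2}$. By regularity, $C_{k+2}$ was entered before $C_{k+1}$, and the label of $C_{k+1}$ is the outcome $y'$ of $C_{k+2}$.

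By induction, blocks $C_L$ and $C_{L-1}$ were entered by time $\tau$, and the label of $C_{L-1}$ lies in $M(x)$, where $x$ is the label of $C_L$. The sets $M(x)$ of different trials are disjoint. These two blocks therefore hang from the two ends of one trial, which was completed by time $\tau$. Since $z'\le z$, inequality (2) proves (b). □

### 3.3. Paying for a match.

Fix the standard smooth bump density on $[-1,1]$, and let $Z_1$ have this density.

**Lemma 3.3.** *Under Assumption A, there is a positive integer $k$ such that, with $Z=Z_1/k$, the smooth nondecreasing function $f(y)=\mathbb E\,u(y+Z)$ satisfies $f'>0$ and $(f''/f')'\ne0$ on some open interval.*

**Proof.** Write $f_k$ for the function obtained from $k$, and suppose that the claim fails for every $k$. On each component of $\{f_k'>0\}$, the derivative $f_k'$ is then a positive multiple of an exponential, so it cannot vanish at a finite endpoint. Since $u$ is not constant, neither is $f_k$. Thus $f_k'(y)=a_ke^{\lambda_ky}$ on $\mathbb R$, with $a_k>0$.

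Smoothing preserves the exponent, and the smoothings for $k$ and for $1$ commute. Hence $\lambda_k=\lambda_1$ for all $k$. All the $f_k$ therefore lie in the span of $1$ and $e^{\lambda_1y}$, or of $1$ and $y$ if $\lambda_1=0$. They converge to $u$ locally in $L^1$, so $u$ equals a member of this span almost everywhere. By monotonicity, it does so everywhere. This contradicts Assumption A. □

From now on, implied constants may depend on $u$, but not on $\delta$ or the game. Choose a rational $y_0$ in the interval of Lemma 3.3. For $h>0$, put

$$D(y)=f(y+h)-f(y-h),\qquad\theta(y)=\frac{f(y)-f(y-h)}{D(y)}.$$

As $h\to0$, the function $(1-2\theta)/h$ converges to $f''/(2f')$, together with its derivative, uniformly near $y_0$. We can therefore fix a rational $h$ so small that $f'>0$ and $\theta'\ne0$ on $[y_0-6h,y_0+6h]$. Let $I=[y_0-5h,y_0+5h]$.

For $v\in[0,1]$, let $X(v)$ equal $h$ with probability $(1-v^2)/4$, equal $0$ with probability $v/2$, and equal $-h$ otherwise. For $y\in I$, direct calculation gives

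$$\mathbb Ef(y+X(v))=U(y)-\tfrac14D(y)\big(v-\theta(y)\big)^2,\tag{4}$$

where $U(y)=f(y-h)+\frac14D(y)(1+\theta(y)^2)$. Thus each wealth level in $I$ has its own favorite gamble.

For $i=1,\dots,T$, put $b_i=3h+hi/T$ and $y_i=y_0-b_i$. For $j=0,\dots,T$, put $X_j=X(\theta(y_j))$ and $F_j(y)=\mathbb Ef(y+X_j)$. Each $F_j$ is nondecreasing on $\mathbb R$, and its first two derivatives are uniformly bounded on $I$. By (4), $F_j\le U$ on $I$, with equality at $y_j$. Moreover, there is a constant $\gamma>0$ such that $F_j'\ge\gamma$ on $I$ for all $j$ and, for $i\ge1$,

$$F_0(y_i)\le U(y_i)-\gamma,\qquad F_j(y_i)\le U(y_i)-\gamma/T^2\quad(j\ne i).\tag{5}$$

Put $s=F_0'(y_0)=U'(y_0)$, $\omega=\delta^2/T^2$, and $\Delta=s\omega$. Here $\omega$ will be the unit of cost and $\Delta$ the bonus for a match. Define $g_i$ by

$$(1-\delta)F_0(y_0+g_i)+\delta U(y_i)=U(y_0)+\Delta.\tag{6}$$

We have $0\le U(y_0)-U(y_i)=O(1)$ and $F_0'\ge\gamma$ on $I$. So, for small $\delta$, there is a solution with $0<g_i\le h$ and $g_i=O(\delta)$.

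Choose positive integers $c_0,c_1$, depending only on $u$, such that the random variables

$$\Lambda_j=c_0+y_0+X_j+Z\quad(0\le j\le T),\qquad\Gamma_i=\Lambda_0+b_i+g_i\quad(1\le i\le T)$$

take values in $[0,c_1]$. Here $Z$ is independent of $X_j$.

These variables have uniformly Lipschitz distribution functions. Each of them, say $\Lambda$, can therefore be rounded down to a variable $\widehat\Lambda$ whose distribution function exceeds that of $\Lambda$ by between $0$ and $\delta^2\omega$. We take $\widehat\Lambda$ to have $\mathrm{poly}(1/\delta)$ rational values in $[0,c_1]$, with rational probabilities. Since $u$ is nondecreasing,

$$\mathbb E\,u(x+\widehat\Lambda)\le\mathbb E\,u(x+\Lambda)\quad\text{for all }x,\tag{7}$$

and the difference is $O(\delta^2\Delta)$ for $x$ in any fixed bounded interval.

The *lottery* $\Lambda$ is a sure entry edge of cost $c_1$, followed by one free leaf for each value $v$ of $\widehat\Lambda$. That leaf has reward $c_1+v$ and success probability $\Pr(\widehat\Lambda=v\mid\widehat\Lambda\le v)$. The largest $v$ whose leaf succeeds is distributed as $\widehat\Lambda$. Attempting the leaves in decreasing order collects this amount, net of the entry cost.

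We obtain the *core* from the forest of Lemma 3.2 as follows.

- Multiply all costs by $\omega$.
- Replace each token $A_i$ by a lottery $\Lambda_i$.
- Replace each token $B_i$ by an edge of cost $b_i$ and success probability $1-\delta$, followed by a lottery $\Gamma_i$.
- Add a lottery $\Lambda_0$ as a new stem, and call it $A_0$.

To *use* a token is to attempt the first edge of its replacement. Let $V$ be the optimal expected utility in the core when the initial wealth is $-c_0$.

**Lemma 3.4.** $V=U(y_0)+\Delta\big(\nu+O(\delta^2)\big)$.

**Proof.** We may restrict attention to policies that end by entering exactly one lottery and collecting its value. Indeed, entering $\Lambda_0$ is at least as good as stopping. Also, a policy that enters two lotteries pays $2c_1$ for a reward of at most $2c_1$, which is no better than collecting the value of the first.

By (7), we may then calculate with the unrounded variables. If $x$ has been spent in the core, entering $\Lambda_j$ earns $F_j(y_0-x)$, and entering $\Gamma_i$ earns $F_0(y_0-x+b_i+g_i)$.

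*Lower bound.* Follow the policy of Lemma 3.2(a), and let $\omega z$ be its cost, so that $z\le3\delta$. If there is no match, use $A_0$, which earns

$$F_0(y_0-\omega z)=U(y_0)-\Delta z+O(\delta^2\Delta).$$

If there is a match of kind $i$, use $B_i$. Then enter $\Gamma_i$ on success and $\Lambda_i$ on failure. We have $F_0'=s+O(\delta)$ within $O(\delta)$ of $y_0$. So, by (6), this earns

$$(1-\delta)F_0(y_0+g_i-\omega z)+\delta F_i(y_i-\omega z)=U(y_0)+\Delta-\Delta z+O(\delta^2\Delta).$$

Lemma 3.2(a) now gives the lower bound.

*Upper bound.* We begin with an observation. Suppose that the first $B$-token to succeed is of kind $i$ and is used after $x$ has been spent. Then the policy earns at most

$$F_0(y_0-x+g_i).\tag{8}$$

This is clear if it enters that token's own lottery. Any other $\Gamma_j$ requires a further payment of $b_j$. Since $b_i\ge3h$ and $g_j\le h$, every other lottery earns at most $f(y_0-x-b_i+2h)\le f(y_0-x-h)\le F_0(y_0-x)$.

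Now fix a policy, and let $\tau$ be the moment at which it first uses a token, possibly $A_0$. Let $z$ be the smaller of $2\delta$ and the amount spent before then, measured in units of $\omega$. If the token is $A_j$, the policy earns at most

$$U(y_0-\omega z)=U(y_0)-\Delta z+O(\delta^2\Delta).\tag{9}$$

Suppose instead that the token is $B_i$. On success, (8) bounds the earnings by $F_0(y_0+g_i)-\Delta z+O(\delta^2\Delta)$.

On failure, call the run *good* if the next token used is an $A_i$, and at most $\delta^{-2}$ units have been spent on the token forest by then. A good run earns at most $U(y_i)$. A run that is not good falls into one of three cases.

- The next token is $A_j$ with $j\ne i$. By (5), the earnings are at most $U(y_i)-\gamma/T^2$.
- The next token is $A_i$, but the spending limit was exceeded. The earnings are at most $F_i(y_i-T^{-2})\le U(y_i)-\gamma/T^2$.
- The next token is $B_j$. No lottery ever earns more than $f(y_0+2h)$. By (8) and (5), the expected earnings are at most $(1-\delta)F_0(y_i+g_j)+\delta f(y_0+2h)\le U(y_i)-\gamma+O(\delta)$.

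Since $\Delta/\delta=s\delta/T^2$, each of these three bounds is at most $U(y_i)-\Delta/\delta$ for small $\delta$. Failure has probability $\delta$. So, by (6), the expected earnings given the history at $\tau$ are at most

$$U(y_0)+\Delta\big(\Pr(\text{good}\mid\text{history, failure})-z+O(\delta^2)\big).\tag{10}$$

Finally, simulate the policy in the token forest. If its first token is an $A$-token, stop there. If it is a $B$-token, report a failure and continue until the next token is used. Stop earlier if the next attempt would bring the cost above $\delta^{-2}$. If this happens before $\tau$, take that moment as $\tau$, which can only decrease $z$.

On a good run, the simulation holds $B_i$ at time $\tau$ and $A_i$ at the end. Averaging (9) and (10) and applying Lemma 3.2(b) gives the upper bound. □

We can now combine the three parts.

**Theorem 3.1.** *Let $u$ satisfy Assumption A.*

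(a) *There is an $\varepsilon=\varepsilon(u)>0$ such that computing* OPT *within additive error $\varepsilon$ is NP-hard.*

(b) *If $u$ is efficiently computable, there is a $C=C(u)$ such that computing* OPT *within additive error $m^{-C}$ is PSPACE-hard.*

*Both statements hold for trees of depth $O(\log\log m)$ whose costs and rewards are bounded by a constant depending only on $u$.*

**Proof.** Choose an integer $J\ge2c_1$ with $u(J)>u(0)$. Choose a rational $\beta\in(0,1)$ with $(1-\beta)u(J)+\beta u(-c_0)>u(0)$. Take a sure root edge of cost $c_0$. Let it be followed by the stems of the core and by a free leaf with reward $c_0+J$ and success probability $1-\beta$.

No outcome is better than success at this leaf, so it is optimal to attempt it immediately after the root. Since $V\ge u(-c_0)$, attempting the root is better than stopping. Lemma 3.4 gives

$$\mathrm{OPT}=(1-\beta)u(J)+\beta U(y_0)+\beta\Delta\delta\Big(\frac{\mathrm{val}}N+O(\delta)\Big).\tag{11}$$

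The bounds on the depth, costs, and rewards are immediate from the construction.

(a) Fix $\delta$ so small that the $O(\delta)$ term in (11) is at most $\eta/4$ in absolute value. The rounded lotteries, and rational approximations of the constants in (11), form a finite table that depends only on $u$. We build this table into the reduction, so $u$ need not be computable. An estimate of OPT within $\varepsilon=\beta\Delta\delta\eta/8$ then determines $\mathrm{val}/N$ with error less than $\eta/2$. Apply Lemma 3.1(a).

(b) Take $\delta=\Theta(1/N)$, so small that the $O(\delta)$ term is at most $1/(16N)$ in absolute value. Then $T$ and $1/\Delta$ are polynomial in $N$.

Since $u$ is monotone, Riemann sums approximate $f$ and $f'$ on bounded intervals to any inverse-polynomial accuracy in polynomial time. The same is then true of $s$, $\theta(y_i)$, and $U(y_i)$. It is also true of $g_i$, by bisection in (6), because $F_0'\ge\gamma$. Hence the rounded lotteries and the constants in (11) can be computed to the required accuracy in polynomial time.

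An estimate of OPT within $\beta\Delta\delta/(32N)$ determines val with error less than $1/8$. This tolerance is at least $m^{-C}$ for a suitable $C$. Apply Lemma 3.1(b). □

## 4. Indices and computation.

For linear or exponential utility, the function $\theta$ of §3.3 is constant, and the construction pays nothing for a match. We now show that these cases are tractable even in the general model. We use the elimination argument of [15, 17], with nonnegative weights in place of probabilities, as in Denardo et al. [5]. The only addition is a compact representation of the contracted edges.

Normalize $u$ to $u(x)=x$ or $u(x)=\pm e^{\lambda x}$, and let $R_e$ be the random reward of edge $e$. In the linear case, let $\alpha_e=\mathbb ER_e$, and let $\mu_e(X)$ be the probability that the search continues and the set $X$ is released. In the exponential case, let

$$\alpha_e=\mathbb E[u(R_e);\ \text{termination}],\qquad\mu_e(X)=\mathbb E[e^{\lambda R_e};\ \text{continuation with }X\text{ released}].$$

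In both cases, the optimal value of a set $S$ of available edges satisfies $\mathcal V(\varnothing)=u(0)$ and

$$\mathcal V(S)=\max_{e\in S}\Big\{\alpha_e+\sum_X\mu_e(X)\,\mathcal V\big((S\setminus\{e\})\cup X\big)\Big\}.\tag{12}$$

Let $n\ge m$ be the total length of the outcome lists.

**Theorem 4.1.** *Consider the general model with linear or exponential utility. Given the coefficients in (12), an optimal priority policy and its value can be computed with $O(mn)$ arithmetic operations and comparisons. If the coefficients are rational, all intermediate numbers have polynomial length.*

**Proof.** Put $\beta_e=\sum_X\mu_e(X)$ and $v_e=(1-\beta_e,\alpha_e)$. These vectors lie in a closed half-plane bounded by a line through the origin. Indeed, the first coordinate is nonnegative in the linear case, and the second has a fixed sign in the exponential case.

Let $e^*$ be an edge whose vector is nonzero and farthest counterclockwise in this half-plane, or any edge if all vectors vanish. Then

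$$\alpha_{e^*}+\beta_{e^*}\alpha_e\ge\alpha_e+\beta_e\alpha_{e^*}\quad\text{for all }e.\tag{13}$$

We claim that $e^*$ attains the maximum in (12) whenever it is available. We use induction on the number of edges in or below $S$. If another edge $e$ attains the maximum, then by induction it is optimal to attempt $e^*$ next. Exchanging these two attempts leaves the weights of all subsequent states unchanged. By (13), it does not decrease the remaining terms. This proves the claim.

Add a dummy root that releases all the stems, has no reward, and is never chosen as $e^*$. Give $e^*$ the highest remaining priority and contract it into its parent $e$, so that it is attempted as soon as it is released. The contracted problem again has the form (12), with $v_e$ replaced by

$$v_e+q\,v_{e^*},\qquad\text{where }q=\sum_{X\ni e^*}\mu_e(X)\ge0.$$

The vectors stay in the half-plane, so the step can be repeated. The order of elimination is an optimal priority order. When only the dummy root remains, its coefficients give the value $\alpha+\beta u(0)$.

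It remains to find $q$ without listing the sets $X$. Consider the multilinear polynomials

$$G_e(z)=\sum_X\mu_e(X)\prod_{e'\in X}z_{e'}.$$

Contracting $e^*$ substitutes $G_{e^*}$ for $z_{e^*}$. Every current polynomial is therefore a composition of original ones along eliminated edges. It can be evaluated at a given point in one bottom-up pass, using $O(n)$ operations. The number $q$ is the value of $G_e$ at the all-ones point, minus its value when $z_{e^*}$ alone is changed to zero. Each of the $m$ eliminations thus takes $O(n)$ operations.

Finally, each coefficient computed is a sum of at most exponentially many products, and each product contains at most one original coefficient per edge. This gives the bound on lengths. □

For rational $\lambda$ and bounded rewards, the exponential coefficients may be rounded to polynomially many bits. This gives OPT within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

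## 5. Extensions.

We close with three consequences of the construction in §3. The first shows that even the decision to start a project is hard. The use of a root edge for this purpose also appears in [3].

**Corollary 5.1.** *Let $u$ satisfy Assumption A, and suppose that $u(x)<u(0)$ for some $x$. For some $\varepsilon>0$, it is NP-hard to decide whether the best policy that attempts the unique stem of a tree has value at least $u(0)+\varepsilon$ or at most $u(0)-\varepsilon$. Hence, unless* P = NP, *the gain $\mathrm{OPT}-u(0)$ cannot be approximated within any factor in polynomial time.*

**Proof.** Take $c_0$ so large that $u(-c_0)<u(0)$, and fix $\delta$ as in Theorem 3.1(a). Give the root a success probability $\sigma$. Attempting it then has value

$$(1-\sigma)u(-c_0)+\sigma\Phi\big(\mathrm{val}/N+O(\delta)\big),$$

where $\Phi$ is the increasing affine function in (11). We have $\Phi(x)>u(0)$ for $x\ge0$.

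In Lemma 3.1(a), we may assume $\eta N\le k\le2N$. Round $k/N-\eta/2$ to the nearest multiple $x_0$ of $\eta/8$. In the two cases of that lemma, the argument of $\Phi$ is at least $x_0+\eta/8$ or at most $x_0-\eta/8$. Let $\sigma$ be a sufficiently close rational approximation to the solution of $(1-\sigma)u(-c_0)+\sigma\Phi(x_0)=u(0)$. Only finitely many values of $x_0$ occur, so $\sigma$ can be read from a table and the resulting gap is constant. □

Next, consider search under a budget. Let $P(b)$ be the largest probability of reaching a successful leaf at total cost at most $b$.

**Corollary 5.2.** *There is an absolute constant $\varepsilon>0$ such that, given a forest and a budget $b$, it is NP-hard to find a number between $P(b)-\varepsilon$ and $P((1+\varepsilon)b)+\varepsilon$.*

**Proof.** Build the core for $u(x)=\mathbf 1\{x\ge1\}$, with $\delta$ fixed as in Theorem 3.1(a), and put $b=2c_1$. Below each leaf $e$, append a sure edge of cost $b-r_e+c_0+1$. This new leaf is reached within budget exactly when the corresponding final wealth in the core would be at least $1$. As before, only the first lottery entered matters, so $P(b)=V$.

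Increasing the budget by $\varepsilon b$ replaces $f(y)$ by $f(y+\varepsilon b)$. Here $f$ is globally Lipschitz, so the upper bound in Lemma 3.4 increases by $O(\varepsilon)$. For small $\varepsilon$, the gap from Lemma 3.1(a) survives. □

Finally, Theorem 3.1 remains true when all costs must be positive, as in [6]. Give every free edge the cost $\delta^2\omega/m$, and add the same amount to the reward of the leaf that directly follows the root. The upper bound in (11) is unaffected. The policy used for the lower bound pays at most $\delta^2\omega$ more, which changes its value by $O(\delta^2\Delta)$. Thus (11) still holds.

We have not tried to optimize the constant $\varepsilon(u)$, which is very small. The proof leaves open whether forests of constant depth admit an approximation scheme for smooth utilities, and whether constant additive accuracy is already PSPACE-hard.
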